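\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,paralist,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}

\title{The Optimal Constant Performance Guarantee\\ for Submodular Timeline Summarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Timeline summarization (TLS) can be modeled as maximizing a monotone submodular function over $n$ dated sentences, using at most $\ell$ dates and at most $k$ sentences per date. Martschat and Markert (2018) proved a performance guarantee of $1/(k+1)$ for this problem. We show that a deterministic nested greedy algorithm, which evaluates the objective at most $k\ell n$ times, has a guarantee above $1-e^{-(1-1/e)}\approx 0.4685$ for all $k$ and $\ell$. No larger constant can be guaranteed for all $k$ and $\ell$ with polynomially many evaluations or, unless $\mathrm{P}=\mathrm{NP}$, in polynomial time for set coverage objectives. For fixed $k\ge4$ and $\ell\ge25$, our exact guarantee is the best possible with $o(n^{4/3})$ evaluations. For fixed $k$ and large $\ell$, we also give matching bounds on how the guarantee of randomized algorithms grows with the exponent of $n$ in the number of evaluations.
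\end{abstract}

\section{Introduction}
\label{sec:intro}

A long-running news event produces more text than anyone can read. \emph{Timeline summarization} (TLS) condenses this text into a few dates and a few sentences for each of them.

In \emph{multi-document summarization} (MDS), monotone submodular objectives combine flexible modeling with a greedy algorithm that reaches $1-1/e\approx0.63$ of the optimum under a sentence limit \citep{nwf78,lin11}. \citet{mm18} carried this approach over to TLS. They allow $\ell$ dates with $k$ sentences each, and they prove that the greedy algorithm reaches $1/(k+1)$ of the optimum.

This guarantee vanishes as daily summaries get longer. General optimization tools do better if whole daily summaries are treated as items. The analysis of greedy selection with approximate choices then gives about $0.387$ \citep{gs07,ccpv11}, and the randomized continuous greedy method gives more at a much higher cost. Neither tells us how far one can go.

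We therefore ask: \emph{What is the best guarantee that an efficient algorithm can give under timeline constraints, and can an algorithm as simple as the greedy one attain it?} Our contributions, all for monotone submodular objectives on $n$ sentences, are as follows (see also Table~\ref{tab:bounds}).

\begin{compactitem}
\item We show that a deterministic nested greedy algorithm has a guarantee above $\rho=1-e^{-(1-1/e)}\approx0.4685$ for all $k$ and $\ell$. It evaluates the objective at most $k\ell n$ times (Section~\ref{sec:nested}).
\item We show that no algorithm with polynomially many evaluations guarantees a constant above $\rho$ for all $k$ and $\ell$. Unless $\mathrm{P}=\mathrm{NP}$, neither does a polynomial-time algorithm for explicit set coverage objectives. For fixed $k\ge4$ and $\ell\ge25$, our guarantee is exactly optimal among algorithms with $o(n^{4/3})$ evaluations (Section~\ref{sec:limits}).
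\item For fixed $k$ and large $\ell$, we give matching bounds on what each further factor of $n$ in the number of evaluations buys a randomized algorithm (Section~\ref{sec:trade}).
\end{compactitem}

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{@{}llrrrrr@{}}
\toprule
\textbf{Bound} & \textbf{Evaluations} & $k=2$ & $k=3$ & $k=4$ & $k=10$ & $k\to\infty$\\
\midrule
\citet{mm18} & $n$ & 0.333 & 0.250 & 0.200 & 0.090 & 0\\
Generic bound for approximate choices & $n$ & 0.428 & 0.413 & 0.406 & 0.394 & 0.387\\
\midrule
Theorem~\ref{thm:alg}, deterministic & $n$ & 0.500 & 0.500 & \textbf{0.495} & \textbf{0.478} & \textbf{0.468}\\
Theorem~\ref{thm:trade}, randomized, $q=0$ & $n\log n$ & \textbf{0.527} & \textbf{0.505} & \textbf{0.495} & \textbf{0.478} & \textbf{0.468}\\
Theorem~\ref{thm:trade}, randomized, $q=1$ & $n^2\log n$ & \textbf{0.632} & \textbf{0.565} & \textbf{0.540} & \textbf{0.497} & \textbf{0.468}\\
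\bottomrule
\end{tabular}
\caption{\label{tab:bounds}Guarantees valid for all $\ell$, rounded down. The numbers of evaluations omit factors independent of $n$. Boldface marks values that are optimal, up to rounding, for that dependence on $n$.}
\end{table}

\section{Timeline Summarization}
\label{sec:task}

\subsection{Problem and Notation}

Let $U$ be a set of $n$ sentences, each with one date. For $S\subseteq U$, we write $S_d$ for the sentences of $S$ with date $d$. A \emph{daily summary} is a nonempty subset of some $U_d$ with at most $k$ elements. Following \citet{mm18}, we call $S$ \emph{feasible} if
\begin{equation}
\label{eqn:constraints}
|\{d \mid S_d\neq\emptyset\}|\le\ell \qquad\text{and}\qquad |S_d|\le k\ \text{ for all } d.
\end{equation}

The objective is a function $f\colon 2^U\to\mathbb{R}_{\ge0}$, and we write $f(A\mid S)=f(S\cup A)-f(S)$. Throughout, $f$ is monotone and submodular: the gain $f(\{s\}\mid S)$ is nonnegative and does not increase as $S$ grows. We assume $f(\emptyset)=0$, since a guarantee for $f-f(\emptyset)$ implies the same guarantee for $f$. Let $O$ be a best feasible set and $\OPT=f(O)$.

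A \emph{query} is an evaluation of $f$ on any subset of $U$, feasible or not. An algorithm has \emph{guarantee} $\beta$ if, on every instance, it returns a feasible set of value at least $\beta\cdot\OPT$. For randomized algorithms the value is taken in expectation. Queries are always counted in the worst case.

For $0\le q\le k-1$ we set
\begin{equation}
\alpha_{k,q}=1-\Bigl(1-\frac qk\Bigr)\Bigl(1-\frac1{k-q}\Bigr)^{k-q}.
\end{equation}
We abbreviate $\alpha_k=\alpha_{k,0}=1-(1-1/k)^k$. All these numbers exceed $1-1/e$. We have $\alpha_{k,k-1}=1$, and $\alpha_{k,q}\to1-1/e$ for fixed $q$ and $k\to\infty$.

\subsection{Why the MDS Algorithm Falls Short}

The usual greedy algorithm repeatedly adds the best sentence that keeps the set feasible. Its dependence on $k$ cannot be removed by a better analysis. Let $f$ be a sum of sentence weights. Take $\ell$ dates with a single sentence of weight $1+\varepsilon$, and $\ell$ further dates with $k\ge2$ sentences of weight $1$. The algorithm uses up all its dates on the first kind and reaches only $(1+\varepsilon)/k$ of the optimum. A date should thus be judged by a whole daily summary.

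\section{Nesting the Greedy Algorithm}
\label{sec:nested}

\subsection{Inference}

In each round, Algorithm~\ref{alg:nested} drafts a greedy daily summary for every unused date and keeps the best draft. Drafting for date $d$ takes at most $k|U_d|$ queries, so a round takes at most $kn$. The total of $k\ell n$ equals the standard bound for the usual greedy algorithm.

\begin{algorithm}[h]
\begin{algorithmic}
\Function{NestedGreedy}{$U$, $f$, $k$, $\ell$}
\State $S=\emptyset$
\While{fewer than $\ell$ dates are used and some date is unused}
  \For{each unused date $d$}
    \State $T^d=\emptyset$
    \While{$|T^d|<\min\{k,|U_d|\}$}
      \State add $\argmax_{s\in U_d\setminus T^d} f(\{s\}\mid S\cup T^d)$ to $T^d$
    \EndWhile
  \EndFor
  \State choose an unused date $d$ that maximizes $f(T^d\mid S)$
  \State $S=S\cup T^d$; mark $d$ as used
\EndWhile
\State \Return $S$
\EndFunction
\end{algorithmic}
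\caption{\label{alg:nested}Nested greedy algorithm. Ties are broken arbitrarily.}
\end{algorithm}

\subsection{Performance Guarantee}

Each draft is within a factor $\alpha_k$ of the best summary for its date. If dates could be used repeatedly, the textbook analysis would give $1-(1-\alpha_k/\ell)^\ell$. But a used date is closed, even if it holds better sentences. This makes the choice among daily summaries a matroid constraint, for which the generic bound is only $\alpha_k/(1+\alpha_k)$ \citep{gs07,ccpv11}. Our first result is that closing dates costs nothing as long as the textbook bound is at most $1/2$. The proofs of all theorems are in the appendix.

\begin{thm}
\label{thm:alg}
For all $k,\ell\ge1$ and every monotone submodular $f$, \textsc{NestedGreedy} makes at most $k\ell n$ queries and has guarantee
\[
\min\Bigl\{\frac12,\ 1-\Bigl(1-\frac{\alpha_k}{\ell}\Bigr)^{\ell}\Bigr\}\;>\;\rho=1-e^{-(1-1/e)}.
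\]
\end{thm}

The proof balances two effects. When the algorithm closes a date of the optimal timeline, it gives up at most as much value as it gains. At the same time, the optimal value that is still available is now spread over fewer dates, which forces larger gains in later rounds. A potential function shows that the second effect pays for the first.

\section{Bounding All Efficient Algorithms}
\label{sec:limits}

\subsection{Objectives Given by Queries}

\textsc{NestedGreedy} loses once when choosing sentences and once when choosing dates. We show that both losses are unavoidable together. To this end we place the hard function of \citet{nw78} inside a second copy of itself, so that good sentences are hidden within hidden good dates.

\begin{thm}
\label{thm:query}
Fix integers $k,\ell\ge2$, $0\le q\le k-2$ and $0\le p\le\ell-2$, and let $\gamma=(p+2)(q+2)/(p+q+3)$. Every deterministic or randomized algorithm for monotone submodular objectives that makes $o(n^\gamma)$ queries has guarantee at most
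\[
1-\Bigl(1-\frac p\ell\Bigr)\Bigl(1-\frac{\alpha_{k,q}}{\ell-p}\Bigr)^{\ell}.
\]
\end{thm}

Two choices of parameters are of particular interest. Given $c>0$, any $p=q\ge2c$ has $\gamma>c$, and the bound tends to $\rho$ as $k=\ell\to\infty$. For $p=q=0$ we have $\gamma=4/3$, and the bound is $1-(1-\alpha_k/\ell)^\ell$. This proves the following.

\begin{cor}
\label{cor:tight}
(a) For all $c,\varepsilon>0$ there are constants $k,\ell$ for which no algorithm with $O(n^c)$ queries has guarantee $\rho+\varepsilon$.

(b) Fix $k,\ell\ge2$ with $(1-\alpha_k/\ell)^\ell\ge1/2$. Then no algorithm with $o(n^{4/3})$ queries has a larger guarantee than the one in Theorem~\ref{thm:alg}.
\end{cor}

The quantity $(1-\alpha_k/\ell)^\ell$ increases in both $k$ and $\ell$. The condition in (b) holds, for example, if $k\ge4$ and $\ell\ge25$, or if $k,\ell\ge8$.

\subsection{Objectives Given Explicitly}

A summarizer usually knows the formula of its objective. This does not remove the barrier. In a \emph{set coverage objective}, each sentence comes with an explicit list of concepts, and $f(S)$ counts the distinct concepts in $S$.

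\begin{thm}
\label{thm:np}
Let $\varepsilon>0$, and let $k$ and $\ell$ be part of the input. Unless $\mathrm{P}=\mathrm{NP}$, no deterministic polynomial-time algorithm has guarantee $\rho+\varepsilon$ for set coverage objectives.
\end{thm}

This is the counterpart, for timeline constraints, of a hardness result of \citet{rss15} for adaptive seeding (see Section~\ref{sec:rel}).

\section{Trading Queries for Guarantees}
\label{sec:trade}

Daily summaries are often very short, and we can then afford to search harder within each date. Trying all sets of $q$ initial sentences raises the quality of a draft from $\alpha_k$ to $\alpha_{k,q}$ \citep{nw78}. Part (a) below inserts this search into the continuous greedy method of \citet{ccpv11}, and thus combines known techniques. Part (b) shows that the combination is optimal.

\begin{thm}
\label{thm:trade}
Let $0\le q\le k-1$ and $0<\varepsilon<1$, and consider monotone submodular objectives.

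(a) There is a randomized algorithm that has guarantee $1-e^{-\alpha_{k,q}}-\varepsilon$ for every $\ell$ and makes $\mathrm{poly}(k,\ell,1/\varepsilon)\cdot n^{q+1}\log(n+1)$ queries.

(b) Let $c<q+2$, or let $c$ be arbitrary if $q=k-1$. For every sufficiently large constant $\ell$, no algorithm with $O(n^c)$ queries has guarantee $1-e^{-\alpha_{k,q}}+\varepsilon$.
\end{thm}

For example, take $k=2$ and large $\ell$. The threshold is $1-e^{-3/4}\approx0.528$ for every query exponent strictly between $1$ and $2$, and it is $1-1/e$ for every exponent above $2$.

\section{Related Work}
\label{sec:rel}

\citet{lin11} model MDS by submodular maximization. \citet{mm18} add the constraints (\ref{eqn:constraints}) and obtain $1/(k+1)$ by showing that they form a $k$-independence system, to which the bound of \citet{fnw78} applies. \citet{gi20} empirically study a pipeline that first ranks dates and then summarizes them. For intersections of $k$ matroids, \citet{fw26} improve on the greedy algorithm by a constant factor, but their guarantee is still of order $1/k$.

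Greedy selection with approximate choices is analyzed by \citet{gs07} and \citet{ccpv11}. The latter also use continuous greedy with approximate choices for assignment problems, which is the model for Theorem~\ref{thm:trade}(a). For constant $k$, their matroid algorithm already gives $1-1/e$ in polynomial time if all daily summaries are listed.

Running one greedy algorithm inside another is a known idea, and so is the constant $\rho$ that it can produce. \citet{sun18} obtain $\rho-\varepsilon$ in this way for multi-round influence maximization. Their rounds all offer the same candidates, so finishing a round closes off no seed set. \citet{cel18} obtain $\rho/2-\varepsilon$ when bins and their elements are paid for from one budget. What Theorem~\ref{thm:alg} adds is the analysis for groups that differ and can be used only once.

The closest hardness result is due to \citet{rss15}, who show that $\rho$ cannot be exceeded for non-stochastic adaptive seeding with a knapsack constraint unless $\mathrm{P}=\mathrm{NP}$ (see also the account in \citealp{cel18}). There, nodes and their neighbors have costs and share a single budget, with no limit per group. We derive Theorem~\ref{thm:np} directly from \citet{feige98}. Theorem~\ref{thm:query} and Theorem~\ref{thm:trade}(b) extend to two levels the trade-off that \citet{nw78} found for one cardinality constraint.

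\section{Conclusions}

For monotone submodular objectives, the best constant that polynomially many queries can guarantee for all $k$ and $\ell$ is $1-e^{-(1-1/e)}$. A deterministic algorithm attains it with at most $k\ell n$ queries. Timeline constraints are therefore harder than the sentence limit of MDS, but only by a constant factor.

Our results are worst-case statements about objective values. Particular objectives may be easier, and we make no claim about ROUGE scores. The exact optimum for near-linear query counts remains open for fixed pairs $(k,\ell)$ outside Corollary~\ref{cor:tight}(b).

\appendix
\section{Proofs}

\subsection{Background}

For $x\in[0,1]^V$, let $R(x)\subseteq V$ contain each $v$ independently with probability $x_v$. The \emph{multilinear extension} of a set function $G$ on $V$ is $\widetilde G(x)=\E\,G(R(x))$. We use the following published results.

\begin{fact}[\citealp{nwf78,nw78}]
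\label{fact:greedy}
Let $G$ be monotone and submodular on $N\ge k$ elements with $G(\emptyset)=0$, and let $0\le q\le k-1$. Complete every $q$-element set greedily to $k$ elements and keep the best result. This takes $O(kN^{q+1})$ evaluations and gives value at least $\alpha_{k,q}\max_{|A|\le k}G(A)$.
\end{fact}

\begin{fact}[\citealp{feige98}]
\label{fact:feige}
Fix $\eta>0$. Given sets $C_1,\ldots,C_D\subseteq X$ and an integer $\kappa$, it is NP-hard to distinguish \emph{yes-instances}, where some $\kappa$ of the sets cover $X$, from \emph{no-instances}, where any $\kappa$ of them cover at most $(1-1/e+\eta)|X|$ points.
\end{fact}

\begin{fact}[\citealp{as04}]
\label{fact:pipage}
Let $G(J)=|\bigcup_{j\in J}C_j|$. Given a rational $z\in[0,1]^D$ and an integer $b\ge\sum_j z_j$, one can find in deterministic polynomial time a set $J$ with $|J|\le b$ and $G(J)\ge\widetilde G(z)$.
\end{fact}

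\begin{fact}[\citealp{ccpv11,cvz10}]
\label{fact:swap}
Given a convex combination $y$ of indicator vectors of independent sets of a matroid, one can sample in polynomial time an independent set $I$ with $\E\,G(I)\ge\widetilde G(y)$ for every monotone submodular $G$. No evaluation of $G$ is needed.
\end{fact}

\subsection{Proof of Theorem~\ref{thm:alg}}

We start with two properties of a draft. The second is the observation behind the bound of $1/2$ for matroids \citep{fnw78}.

\begin{lemma}
\label{lemma:draft}
Let $T$ be the draft for date $d$ given the current set $S$, and let $A\subseteq U_d$ with $|A|\le k$. Then (i) $f(T\mid S)\ge\alpha_k f(A\mid S)$ and (ii) $f(T\mid S)\ge f(A\mid S\cup T)$.
\end{lemma}

\begin{proof}
If $|U_d|\le k$, then $A\subseteq T$ and both claims are clear. Otherwise, (i) is Fact~\ref{fact:greedy} with $q=0$. For (ii), each $s\in A\setminus T$ was a candidate in all $k$ steps of the draft. By submodularity, $f(\{s\}\mid S\cup T)$ is at most the gain of each of these steps, hence at most $f(T\mid S)/k$. Summing over $A\setminus T$ and using submodularity again gives (ii).
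\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The output is feasible by construction, and we counted the queries in Section~\ref{sec:nested}. Write $\alpha=\alpha_k$ and
\[
\lambda=\max\{1/2,\ (1-\alpha/\ell)^\ell\}.
\]
We must prove the guarantee $1-\lambda$. It exceeds $\rho$ because $\rho<1/2$ and $(1-\alpha/\ell)^\ell\le e^{-\alpha}<1-\rho$.

We may assume that there are at least $\ell$ dates. Otherwise we lower $\ell$ to the number of dates, which changes neither the problem nor the run and does not increase $\lambda$. Fix a set $D^*$ of exactly $\ell$ dates that contains the dates of $O$.

Let $S^i$ be the set after $i$ rounds, let $d_i$ be the date chosen in round $i$, and let $g_i=f(S^i)-f(S^{i-1})$. Let $m_i$ be the number of dates of $D^*$ that are unused after $i$ rounds, so that $\ell-i\le m_i\le\ell$. Define
\[
\Delta_i=\OPT-f(S^i)-\sum_{j\le i,\ d_j\in D^*}g_j.
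\]

\paragraph{Gain of One Round.} Let $i<\ell$. By monotonicity and submodularity,
\[
\OPT\le f(S^i)+\sum_{d\in D^*}f(O_d\mid S^i).
\]
For a used date $d=d_j$, Lemma~\ref{lemma:draft}(ii) gives $f(O_d\mid S^i)\le f(O_d\mid S^j)\le g_j$. For an unused date, Lemma~\ref{lemma:draft}(i) and the choice of the best draft give $f(O_d\mid S^i)\le g_{i+1}/\alpha$. Hence $\Delta_i\le m_ig_{i+1}/\alpha$.

The function $1-\lambda^t$ is concave and vanishes at $t=0$, so $(1-\lambda^t)/t$ decreases for $t>0$. Therefore $m_i(1-\lambda^{1/m_i})\le\ell(1-\lambda^{1/\ell})\le\alpha$. Together with $g_{i+1}\ge0$, this gives
\begin{equation}
\label{eqn:gain}
g_{i+1}\ge(1-\lambda^{1/m_i})\max\{\Delta_i,0\}.
\end{equation}

\paragraph{Potential.} Let $\varphi(r,m)=1-\lambda^{r/m}$ for $1\le r\le m$, and let $\varphi(0,m)=0$ for $m\ge0$. All these values lie in $[0,1/2]$. Put
\[
\Psi_i=f(S^i)+\varphi(\ell-i,m_i)\,\Delta_i.
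\]
Then $\Psi_0=(1-\lambda)\OPT$ and $\Psi_\ell=f(S^\ell)$. It suffices to show $\Psi_{i+1}\ge\Psi_i$.

Fix $i<\ell$ and write $r=\ell-i$, $m=m_i$, $u=\lambda^{1/m}$, $\varphi=\varphi(r,m)$ and $\varphi'=\varphi(r-1,m_{i+1})$. Let $c=2$ if $d_{i+1}\in D^*$ and $c=1$ otherwise. Then $\Delta_{i+1}=\Delta_i-cg_{i+1}$, so
\[
\Psi_{i+1}-\Psi_i=(1-c\varphi')\,g_{i+1}-(\varphi-\varphi')\,\Delta_i.
\]
Since $1-c\varphi'\ge0$, inequality (\ref{eqn:gain}) shows that this is nonnegative provided that
\begin{equation}
\label{eqn:step}
0\le\varphi-\varphi'\le(1-c\varphi')(1-u).
\end{equation}
For $r=1$ we have $\varphi'=0$ and $\varphi=1-u$, so (\ref{eqn:step}) holds. From now on, $2\le r\le m$.

\paragraph{Date Outside $D^*$.} Here $c=1$ and $m_{i+1}=m$. We get $\varphi-\varphi'=u^{r-1}(1-u)=(1-\varphi')(1-u)$, as required.

\paragraph{Date in $D^*$.} Here $c=2$ and $\varphi'=1-\mu$ with $\mu=\lambda^{(r-1)/(m-1)}$. The left inequality of (\ref{eqn:step}) follows from $(r-1)/(m-1)\le r/m$. The right one reads $\mu-u^r\le(2\mu-1)(1-u)$, that is, $(1-u)+(2u-1)\mu\le u^r$. Dividing by $u^r$, we need $K(r)\le1$ for
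\[
K(t)=(1-u)\,\lambda^{-t/m}+(2u-1)\,\lambda^{\frac{t-1}{m-1}-\frac tm}.
\]
As $1/2\le\lambda\le u\le1$, this is a nonnegative combination of exponential functions of $t$, and so it is convex. At the endpoints,
\[
K(1)=\frac{1-u}{u}+\frac{2u-1}{u}=1,\qquad K(m)=\frac{1-u}{\lambda}+2u-1\le1,
\]
where the last step uses $\lambda\ge1/2$. Hence $K\le1$ on $[1,m]$, which proves (\ref{eqn:step}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:query}}

The building block goes back to \citet{nw78}. We verify the properties that we need. For $m\ge2$ and $0\le q\le m-2$, put $\theta=1-1/(m-q)$ and define, for integers $j\ge0$,
\[
h(j)=\begin{cases} j/m & j\le q,\\ 1-(1-q/m)\,\theta^{\,j-q} & j\ge q.\end{cases}
\]
The increments of $h$ equal $1/m$ up to $j=q+1$ and then decrease geometrically. So $h$ is increasing and concave, with $h(1)=1/m$, $h(m)=\alpha_{m,q}$ and $h(j)\to1$.

Let $A$ be an $m$-element subset of a ground set. For a set $X$ with $a=|X\cap A|$ and $b=|X\setminus A|$, define
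\[
h_A(X)=\begin{cases} h(a+b) & a\le q+1,\\ 1-(1-a/m)\,\theta^{\,b} & a\ge q.\end{cases}
\]
The two formulas agree for $a=q$. They also agree for $a=q+1$, since $(1-q/m)\theta=1-(q+1)/m$.

\begin{lemma}
\label{lemma:block}
The function $h_A$ is monotone and submodular. It satisfies $h(|X|)\le h_A(X)\le1$ for all $X$, and $h_A(X)=|X|/m$ for $X\subseteq A$.
\end{lemma}

\begin{proof}
We need nonnegative first differences and nonpositive second differences in $(a,b)$. Each such difference involves at most three consecutive values of $a$, so it can be computed from a single one of the two formulas. For the first formula the claim holds because $h$ is increasing and concave. For the second, the first differences are $\theta^b/m$ and $(1-a/m)(1-\theta)\theta^b$. Both are nonnegative and nonincreasing in $a$ and $b$.

For $a\ge q$, Bernoulli's inequality gives $(1-q/m)\theta^{a-q}\ge1-a/m$, and hence $h_A(X)\ge h(|X|)$. The other claims are immediate from the definition.
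\end{proof}

\begin{lemma}
\label{lemma:compose}
Let $G$ be a monotone submodular function on the dates, and let $\tau\ge0$. For each date $d$, let $x_d(S)\in[0,1]$ be a monotone submodular function of $S_d$. Then $S\mapsto\min\{\tau,\widetilde G(x(S))\}$ is monotone and submodular.
\end{lemma}

\begin{proof}
The function $\widetilde G$ is affine in each coordinate. Adding $s\in U_d\setminus S$ to $S$ therefore increases $\widetilde G(x(S))$ by
\[
\bigl(x_d(S\cup\{s\})-x_d(S)\bigr)\cdot\E\,G\bigl(\{d\}\mid R(x(S))\setminus\{d\}\bigr).
\]
Both factors are nonnegative and do not increase as $S$ grows. Taking the minimum with a constant preserves monotone submodularity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Let $h,h_A$ be the building block with parameters $(k,q)$, and let $H,H_B$ be the one with parameters $(\ell,p)$. Let $\beta$ be the bound in the theorem. Fix $\tau\in[1/2,1)$ and a constant $L$ with $h(L)\ge\tau$ and $\E\,H(\Bin(L,1/k))\ge\tau$.

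\paragraph{Instances.} For a large integer $t$, take $D=t^{q+2}$ dates with $N=t^{p+1}$ sentences each. Then $n=t^{p+q+3}$ and
\begin{equation}
\label{eqn:sizes}
D^{p+2}=DN^{q+2}=n^\gamma.
\end{equation}
Choose a uniformly random set $B$ of $\ell$ dates. For each $d\in B$, independently choose a uniformly random $k$-element set $A^d\subseteq U_d$. Put $x^0_d(S)=\min\{\tau,h(|S_d|)\}$ for all $d$. Put $x_d(S)=\min\{\tau,h_{A^d}(S_d)\}$ for $d\in B$, and $x_d=x^0_d$ for $d\notin B$. Define
\[
f(S)=\min\{\tau,\ \E\,H_B(R(x(S)))\},\qquad f^0(S)=\min\{\tau,\ \E\,H(|R(x^0(S))|)\},
\]
where the expectations are over $R$ only. By Lemmas~\ref{lemma:block} and~\ref{lemma:compose}, both functions are monotone and submodular. Both vanish on $\emptyset$, and $f^0$ does not depend on $B$ or the $A^d$.

\paragraph{Values.} The set $\bigcup_{d\in B}A^d$ is feasible. Its vector $x$ equals $\tau$ on $B$ and $0$ elsewhere. Since $H_B(X)=|X|/\ell$ for $X\subseteq B$, the optimum of $f$ is $\tau$.

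For any feasible $S$, the vector $x^0(S)$ has at most $\ell$ nonzero entries, each at most $h(k)=\alpha_{k,q}$. For all $j\ge0$ we have $1-H(j)\ge(1-p/\ell)(1-1/(\ell-p))^j$. Hence
\begin{equation}
\label{eqn:value}
f^0(S)\le\E\,H(\Bin(\ell,\alpha_{k,q}))\le1-\Bigl(1-\frac p\ell\Bigr)\Bigl(1-\frac{\alpha_{k,q}}{\ell-p}\Bigr)^\ell=\beta.
\end{equation}

\paragraph{One Query.} Fix any $S\subseteq U$. If $S$ has at least $L$ dates, then $x_d(S)\ge x^0_d(S)\ge1/k$ for each of them. As $H_B(X)\ge H(|X|)$, the choice of $L$ gives $f(S)=f^0(S)=\tau$.

Now let $S$ have fewer than $L$ dates. Consider two events:
\begin{compactenum}[(i)]
\item at least $p+2$ dates of $S$ lie in $B$;
\item some $d\in B$ has $|S_d|<L$ and $|S_d\cap A^d|\ge q+2$.
\end{compactenum}
If (ii) fails, then $x(S)=x^0(S)$. Indeed, for $d\in B$ either $|S_d|\ge L$ and both entries are $\tau$, or the first formula for $h_{A^d}$ applies. If (i) fails, every outcome of $R(x(S))$ meets $B$ in at most $p+1$ dates, so $H_B$ and $H(|\cdot|)$ agree on it. Thus $f(S)=f^0(S)$ unless one of the events occurs. By a union bound and (\ref{eqn:sizes}),
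\[
\Pr[f(S)\ne f^0(S)]\le\Bigl(\frac{L\ell}{D}\Bigr)^{p+2}+\frac{L\ell}{D}\Bigl(\frac{Lk}{N}\Bigr)^{q+2}=O(n^{-\gamma}).
\]

\paragraph{All Queries.} Fix the random bits of an algorithm and run it on $f^0$. Its queries and its output form a list of $o(n^\gamma)$ sets that does not depend on $B$ or the $A^d$. With probability $1-o(1)$, the functions $f$ and $f^0$ agree on the whole list. In that case the algorithm has the same run on $f$, and its output has value at most $\beta$ by (\ref{eqn:value}). In any case the value is at most $1$.

Averaging over the random bits, we find a fixed $f$ on which the expected value is at most $\beta+o(1)$, while $\OPT=\tau$. Letting $t\to\infty$ and then $\tau\to1$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:np}}

\begin{proof}
Write $\alpha=1-1/e$, and suppose that a polynomial-time algorithm has guarantee $\rho+\varepsilon$. Choose a rational $\eta\in(0,1/20)$ so small that
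\begin{equation}
\label{eqn:eta}
(e^{-\alpha}-\varepsilon+\eta)\,e^{-(1-\alpha-5\eta)}<1/e-\eta.
\end{equation}
This is possible because the left side tends to $1/e-\varepsilon e^{\alpha-1}$ as $\eta\to0$. Fix a rational $a\in[\alpha+3\eta,\alpha+4\eta]$, so that $a<1$, and an integer $t$ with $(1-a)^t\le\eta$.

Take an instance of Fact~\ref{fact:feige}. We may assume $\kappa\ge1/\eta$, since otherwise enumeration solves it. A \emph{witness} is a collection of at most $\kappa$ sets that covers more than $(\alpha+\eta)|X|$ points. No-instances have no witness, and witnesses are easy to check. It therefore suffices to find a witness in polynomial time for every yes-instance.

\paragraph{Construction.} Take a prime $P\ge\max\{D,|X|/\eta\}$ of polynomial size, and view $1,\ldots,D$ as distinct elements of the field $\mathbb{F}_P$. Fix a map $\pi\colon\mathbb{F}_P\to X$ under which each point has at most $\lceil P/|X|\rceil$ preimages. It sends a uniform field element into a given $Y\subseteq X$ with probability at most $(1+\eta)|Y|/|X|$.

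The concepts are the pairs $(x,\psi)$, where $x\in X$ and $\psi$ is a polynomial over $\mathbb{F}_P$ of degree less than $t$. Their number $|X|P^t$ is polynomial. For all $i,j\le D$ there is a sentence $(i,j)$ with date $i$. It contains $(x,\psi)$ if and only if
\[
x\in C_i\qquad\text{and}\qquad\pi(\psi(i))\in C_j.
\]
Set $k=\ell=\kappa$. If $J$ indexes a cover of $X$ by $\kappa$ sets, then $J\times J$ is feasible and contains all concepts. On a yes-instance, the algorithm therefore returns a feasible $S$ with at least a $\rho+\varepsilon$ fraction of the concepts.

\paragraph{Witness from One Date.} Let $I$ be the set of dates of $S$, and let $J_i=\{j\mid(i,j)\in S\}$. If some $J_i$ is a witness, we are done. Otherwise, for each $i\in I$ and uniformly random $\psi$, the event $\pi(\psi(i))\in\bigcup_{j\in J_i}C_j$ has probability at most $(1+\eta)(\alpha+\eta)\le a$. Any $t$ or fewer of these events are independent, since the values of $\psi$ at up to $t$ distinct points are independent and uniform.

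Let $m(x)$ count the $i\in I$ with $x\in C_i$. If $m(x)\le t$, then $S$ contains $(x,\psi)$ with probability at most $1-(1-a)^{m(x)}$. If $m(x)>t$, the probability is at most $1\le1-(1-a)^{m(x)}+\eta$. Averaging over $x$ and using $\rho=1-e^{-\alpha}$, we obtain
\begin{equation}
\label{eqn:uncovered}
\frac1{|X|}\sum_{x\in X}(1-a)^{m(x)}\le e^{-\alpha}-\varepsilon+\eta.
\end{equation}

\paragraph{Witness from the Selected Dates.} Apply Fact~\ref{fact:pipage} with $b=\lceil a\kappa\rceil\le\kappa$ and the vector $z$ that equals $a$ on $I$ and $0$ elsewhere. We obtain at most $b$ sets that leave at most the fraction (\ref{eqn:uncovered}) of $X$ uncovered. Now add $\kappa-b$ further sets greedily. Since $\kappa$ sets cover $X$, each step multiplies the uncovered fraction by at most $1-1/\kappa\le e^{-1/\kappa}$. Moreover,
\[
(\kappa-b)/\kappa\ge1-a-1/\kappa\ge1-\alpha-5\eta.
\]
By (\ref{eqn:eta}), less than a $1/e-\eta$ fraction remains uncovered. The resulting collection is a witness.
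\end{proof}

\subsection{Proof of Theorem~\ref{thm:trade}}

\begin{proof}
We first describe and analyze the algorithm for (a), and then prove (b). Write $\alpha=\alpha_{k,q}$, $\eta=\varepsilon/6$ and $\delta=1/\lceil\ell/\eta\rceil$.

\paragraph{Algorithm.} Let $\mathcal D$ be the set of daily summaries, so that $|\mathcal D|\le(n+1)^k$. The function $\mathcal X\mapsto f(\bigcup_{T\in\mathcal X}T)$ on subsets of $\mathcal D$ is monotone and submodular. Let $F$ be its multilinear extension. The collections of at most $\ell$ daily summaries with distinct dates are the independent sets of a matroid, and their unions are feasible.

Start with $y=0\in[0,1]^{\mathcal D}$, storing only nonzero entries, and perform $1/\delta$ steps. In a step, let $Z$ be the union of the random collection $R(y)$, and let $w(T)=\E\,f(T\mid Z)$. Draw $M$ independent samples of $Z$, and let $\hat w(T)$ be the average of $f(T\mid Z)$ over them. The function $\hat w$ is monotone and submodular with $\hat w(\emptyset)=0$. For each date $d$, apply Fact~\ref{fact:greedy} to $\hat w$ on $U_d$, or take all of $U_d$ if $|U_d|\le k$. Let $I$ consist of the $\ell$ resulting summaries with the largest $\hat w$, or of all of them if there are fewer. Add $\delta\mathbf 1_I$ to $y$.

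The final $y$ is a convex combination of independent sets. Round it by Fact~\ref{fact:swap} and return the union.

\paragraph{Queries.} Every $T\in\mathcal D$ is feasible, so $0\le f(T\mid Z)\le f(T)\le\OPT$. By Hoeffding's inequality and a union bound, some
\[
M=O\bigl(\ell^2\eta^{-2}(k\log(n+1)+\log(\ell/\eta))\bigr)
\]
ensures, with probability at least $1-\eta$, that $|\hat w(T)-w(T)|\le\eta\,\OPT/\ell$ for all $T\in\mathcal D$ in all steps. The number of queries is $O(Mkn^{q+1}/\delta)$, as claimed.

\paragraph{Guarantee.} Suppose that all estimates are this accurate. As $O$ has at most $\ell$ dates, each step has $\sum_{T\in I}\hat w(T)\ge\alpha\sum_d\hat w(O_d)$. Therefore
\[
\sum_{T\in I}w(T)\ge\alpha\sum_d w(O_d)-2\eta\,\OPT\ge\alpha\,(W-F(y)),
\]
where $W=(1-2\eta/\alpha)\OPT\ge(1-4\eta)\OPT$, and the second inequality uses monotonicity and submodularity.

Add each member of $I$ to $R(y)$ independently with probability $\delta$. The inclusion probabilities of the resulting collection are at most $y+\delta\mathbf 1_I$. Counting only the gain from outcomes in which exactly one member is drawn, we get
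\[
F(y+\delta\mathbf 1_I)-F(y)\ge\delta(1-\delta)^{\ell-1}\sum_{T\in I}w(T)\ge\delta(1-\eta)\,\alpha\,(W-F(y)).
\]
After $1/\delta$ steps, this yields $F(y)\ge(1-e^{-(1-\eta)\alpha})W\ge(1-e^{-\alpha}-5\eta)\OPT$. Rounding loses nothing in expectation, and inaccurate estimates cost at most a further $\eta\,\OPT$. This proves (a).

\paragraph{Optimality.} Let $q\le k-2$. The exponent $\gamma$ of Theorem~\ref{thm:query} tends to $q+2$ as $p\to\infty$, so we can fix $p$ with $\gamma>c$. The bound of that theorem then tends to $1-e^{-\alpha}$ as $\ell\to\infty$.

For $q=k-1$ we have $\alpha=1$, and the claim is the classical barrier for a cardinality constraint \citep{nw78}. Explicitly, fix $p\ge0$ with $p+2>c$ and give each date a single sentence. Use $f=\min\{\tau,H_B\}$ and $f^0=\min\{\tau,H(|\cdot|)\}$, and choose $L$ with $H(L)\ge\tau$. A fixed query separates the two functions with probability at most $(L\ell/n)^{p+2}$. The last step in the proof of Theorem~\ref{thm:query} then bounds the guarantee by $H(\ell)=\alpha_{\ell,p}$, which tends to $1-1/e$ as $\ell\to\infty$.
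\end{proof}

\end{document}
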